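# Sample Complexity of Non-Parametric Reinforcement Learning When Actions Differ in Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric approximate linear programming imposes smoothness on the state value function, but its guarantees pay for the least smooth action-value function. We determine how much of this cost can be avoided. We consider a fixed, finite action set, independent uniform samples on a cube, and known Hölder smoothness. Let $d_V$ be the effective dimension of $V^*$, and let $d_1\ge\dots\ge d_A$ be those of the functions $Q^*(\cdot,a)$. Finding a policy with max-norm loss $\epsilon$ takes $\Theta(\epsilon^{-2-\max(d_V,d_2)}\ln(1/\epsilon))$ samples, so the roughest action costs nothing. Estimating $V^*$ in max-norm takes $\epsilon^{-2-d^*-o(1)}$ samples, where $d^*=\max_j(d_V+d_2+\dots+d_j)/j$. This can be polynomially fewer. Both results hold for every fixed discount factor, with no smoothness assumption on rewards or transitions. When backups preserve smoothness, or the discount factor is small, the bounds for $V^*$ also match up to constants.

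## 1 Introduction and motivation

Non-parametric approximate linear programming (NP-ALP) replaces features with a smoothness assumption. Pazis and Parr (2013) proved max-norm guarantees for it from noisy transitions. Their program constrains the Lipschitz constant of $V$, while their bounds use one Lipschitz constant for all of $Q$. A footnote sets the constants of the individual actions equal to that of $V$.

These quantities can be far apart. Near a cliff, the value of a careless action changes abruptly, while the optimal value may hardly change. An analysis with a single constant has to use the worst one. This paper asks what the correct dependence on all of them is.

Say that a function has effective dimension $d$ if its smoothness makes it constant up to $\epsilon$ on each of about $\epsilon^{-d}$ cubes. A single-constant analysis gives the sample exponent $2+d_1$ at best. Define

$$d^*=\max_{1\le j\le A}\frac{d_V+d_2+\dots+d_j}{j},\tag{1}$$

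and let $j^*$ be the smallest maximizer. In words, we replace the roughest action by $V^*$ and take the largest running average.

For finitely many actions, uniform samples and known smoothness, we make three contributions.

1. We prove that estimating $V^*$ requires $\Omega(\epsilon^{-2-d^*}\ln^{1/j^*}(1/\epsilon))$ samples. The proof hides a smooth function as the maximum of continuous random functions living at different scales.
2. We match this bound up to a constant when backups preserve smoothness or $\gamma\le1/(201A)$. Without either condition, an exponential-time estimator matches it up to a factor $\exp(O(\sqrt{\ln(1/\epsilon)}))$.
3. We show that for policy loss, $d_1$ can be improved to $\max(d_V,d_2)$ and no further.

For example, take a Lipschitz $V^*$ on $[0,1]^D$ and three actions with Hölder exponents $1/10$, $1/4$ and $1/3$. The single-constant exponent is $2+10D$. The optimal exponent is $2+4D$ for a policy and $2+8D/3$ for $V^*$. Thus the optimal value of every state can be learned long before a good policy can.

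## 2 Background

We consider Markov decision processes (MDPs) with states $\mathcal S=[0,1]^D$, actions $\{1,\dots,A\}$ with $A\ge2$, random rewards in $[0,1]$, and discount $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The backup of $V$ is

$$BV(s,a)=E[r+\gamma V(s')\mid s,a].$$

Hence $Q^*=BV^*$ and $V^*=\max_aQ^*(\cdot,a)$. Unless stated otherwise, norms and distances are max-norms.

The learner receives $n$ independent samples $(s,a,r,s')$ with $(s,a)$ uniform. In the *value problem* it must return $\hat V$ with $\|\hat V-V^*\|\le\epsilon$. In the *policy problem* it must return $\pi$ with $\|V^*-V^\pi\|\le\epsilon$. In both it must succeed with probability at least $2/3$.

We often use batches of Poisson size, which make samples from disjoint regions or different actions independent. Batches of total mean size $n$ can be drawn from $10n$ samples, except with probability $1/10$. Conversely, a learner that uses $n$ samples succeeds with probability at least $1/3$ on a Poisson batch of mean $2n$.

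## 3 Testing for tight Bellman constraints

### Definitions and assumptions

A function is *$(L,\beta)$-smooth*, for $0<\beta\le1$, if $|f(s)-f(s')|\le L\|s-s'\|^\beta$. To compare large and small Lipschitz constants, we allow $L\asymp\epsilon^{-\lambda}$ for a fixed $\lambda\ge0$. The case $\lambda=0$ is an ordinary Hölder class. The *effective dimension* is $d=D(1+\lambda)/\beta$. We use two elementary facts.

- **(S1)** A smooth function varies by at most $\eta$ on each cube of a dyadic partition of size $O(1+\epsilon^{-d}(\epsilon/\eta)^{D/\beta})$.
- **(S2)** A function with oscillation $O(\epsilon)$ and Lipschitz constant $O(\epsilon/h)$ is smooth if $h\ge C\epsilon^{d/D}$ for a large enough $C$.

Call $Q$ *admissible* if each $Q(\cdot,a)$ is $(L_a,\beta_a)$-smooth and $\max_aQ(\cdot,a)$ is $(L_V,\beta_V)$-smooth. The learner knows these parameters. We order the actions so that $d_1\ge\dots\ge d_A$. We assume $d_V\le d_1$, since a maximum is no rougher than its roughest term. We allow $d_1=\infty$, meaning that $Q(\cdot,1)$ is merely measurable.

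Let $\mathcal M$ be the class of MDPs whose $Q^*$ is admissible. Let $\mathcal M_{\rm cl}\subset\mathcal M$ consist of those for which $BV$ is admissible for every $(L_V,\beta_V)$-smooth $V:\mathcal S\to[0,H]$.

Throughout, $\epsilon$ is sufficiently small. Constants $c,C$ may depend on $D$, $A$, $\gamma$ and the fixed smoothness parameters.

### The test

Given $V:\mathcal S\to[0,H]$ and a level $\ell\in[0,H]$, the slack of a Bellman constraint is $y(s,a)=\ell-BV(s,a)$. We test whether every state in a cube has a nearly tight constraint, without finding out which action it belongs to. Following Weisz et al. (2021), we use the product of the slacks over actions.

Fix a resolution $\eta$, a tolerance $\tau\le H/7$ and a confidence parameter $J\ge1$. Let $\mathcal P_V$ be the coarsest dyadic partition on whose cubes all $(L_V,\beta_V)$-smooth functions vary by at most $\eta$, and let $N_V$ be its size. For $a\ge2$, let $\bar N_a$ be the size of the coarsest dyadic partition that does the same for all of the actions $a,\dots,A$. Set

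$$m=C\max_{1\le j\le A}\,(JN_V\bar N_2\cdots\bar N_j)^{1/j}.\tag{2}$$

For $2\le a\le A$, let $\mathcal P_a$ be the coarsest dyadic partition of size $N_a\ge\max(m,\bar N_a)$. Let $\mathcal P_{A+1}$ be the coarsest one of size $N_{A+1}\ge C'JN_V$, where $C'$ is a large constant. Put $m_j=m^j/(N_2\cdots N_j)$. If $C$ is large relative to $C'$, then

$$m=m_1\ge\dots\ge m_A\ge2^{-DA}\min_j\frac{m^j}{\bar N_2\cdots\bar N_j}\ge N_{A+1}.$$

In particular, each of $\mathcal P_2,\dots,\mathcal P_{A+1},\mathcal P_V$ refines the next.

Action 1 is *active* at $s$ if $y(s,1)\le\tau$. Action $a\ge2$ is active at $s$ if $y(\cdot,a)\le\tau$ on the whole cube of $\mathcal P_a$ containing $s$. A cube $I\in\mathcal P_V$ is:

- *tight* if $y\ge-\tau$ on $I$ for all actions, and every $s\in I$ has an active action;
- *slack* if $y\ge24A\tau$ on $I$ for all actions.

Suppose that $Q$ is admissible, $W=\max_aQ(\cdot,a)$ and $\|BV-Q\|\le\zeta$. The definitions give

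$$\sup_I|\ell-W|+\zeta+\eta\le\tau\ \Longrightarrow\ I\text{ is tight},\tag{3}$$

$$\ell-\sup_IW-\zeta\ge24A\tau\ \Longrightarrow\ I\text{ is slack}.\tag{4}$$

### Key properties

**Lemma 3.1.** *There is a test, using Poisson batches of total mean size $O(m/\tau^2)$, that labels any fixed tight or slack instance $(I,\ell,V)$ correctly with probability at least $1-e^{-J}$. It reads only samples with $s\in I$, and the same batches can serve all instances.*

*Proof.* Consider a random pair $X=(X^0,X^1)$ with means $0\le x^0\le x^1$. Call $x^0/x^1$ its *ratio* and $x^1$ its *strength*. Coordinatewise multiplication of independent pairs multiplies ratios and strengths. The ratio of an average is a weighted average of the ratios.

*Normalization.* Suppose both variances are at most $\sigma^2$. Take a copy $\tilde X$ from independent batches and divide $X$ by $|\tilde X^1|+\sigma$. The ratio is unchanged. By Jensen's inequality, the new strength is at least

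$$\frac{x^1}{x^1+2\sigma}\ge\frac13\min(1,x^1/\sigma).$$

Both new second moments are at most 4. This follows from $E(X^i)^2\le(x^1+\sigma)^2$ and

$$\frac{x^1+\sigma}{|\tilde X^1|+\sigma}\le1+\frac{|\tilde X^1-x^1|}{\sigma}.$$

*One action.* Let each batch have $4H^2m/\tau^2$ expected samples per action. A cube $T\subset I$ of volume $1/N$ then has $k=4H^2m/(\tau^2N)$ expected samples of action $a$. Over these samples, form

$$\frac1k\sum(Z+\tau,\ Z+7\tau),\qquad Z=\ell-r-\gamma V(s').$$

The means are $(\bar y+\tau,\bar y+7\tau)$, where $\bar y\ge-\tau$ is the average of $y(\cdot,a)$ on $T$. The variances are at most $4H^2/k=\tau^2N/m$.

Let $Y_a(T)$ be the normalized pair. Its strength is at least $\frac13\min(1,\sqrt{m/N})$. Its ratio lies in $[0,1]$. The ratio is at most $1/4$ if $\bar y\le\tau$, and at least $1-1/(4A)$ if $I$ is slack.

*Combining actions.* Put $X_1(T)=Y_1(T)$ for $T\in\mathcal P_2$. For $2\le j\le A$ and $T\in\mathcal P_{j+1}$, average the independent products $X_{j-1}(T')Y_j(T')$ over the cubes $T'\in\mathcal P_j$ inside $T$. Normalize with $\sigma=4\sqrt{N_{j+1}/N_j}$, and call the result $X_j(T)$. The recursion uses $O(2^A)$ batches.

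By induction, $X_j(T)$ has strength at least $c\min(1,\sqrt{m_j/N_{j+1}})$, with $c$ depending only on $A$. Indeed, $m_{j-1}\le m\le N_j$, so each product has strength at least $c\sqrt{m_{j-1}m}/N_j$, and dividing by $\sigma$ gives the claim. Hence $X_A(T)$ has strength at least $c$.

If $I$ is slack, the ratio of $X_A(T)$ is at least $(1-1/(4A))^A\ge3/4$.

If $I$ is tight, we claim that $X_j(T)$ has ratio at most $1/4$ whenever every state of $T$ has an active action among $1,\dots,j$. This is clear for $j=1$. For $j\ge2$, consider a subcube $T'$. If action $j$ is active somewhere in $T'$, then $Y_j(T')$ has ratio at most $1/4$. Otherwise $X_{j-1}(T')$ does, by induction. The claim follows, and for $j=A$ it covers every $T\subset I$.

Therefore $2X_A^0(T)-X_A^1(T)$ has mean at least $c/2$ in the slack case and at most $-c/2$ in the tight case. Its second moment is at most 36. The cube $I$ supplies at least $C'J$ independent such variables. Average them in groups of a large constant size and take the majority sign. The inequalities of Chebyshev and Hoeffding bound the error probability by $e^{-J}$. □

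## 4 Error bounds

We begin with policies, for which the test is not needed.

**Theorem 4.1.** *Over $\mathcal M$, the policy problem can be solved with $O(\epsilon^{-2-\max(d_V,d_2)}\ln(1/\epsilon))$ samples.*

*Proof.* Let $\eta=\epsilon/(12H^2)$. Take $O(\epsilon^{-\max(d_V,d_2)})$ equal cubes on which $V^*$ and all $Q^*(\cdot,a)$ with $a\ge2$ vary by at most $\eta$. Let $\bar Q(I,a)$ be the average of $Q^*(\cdot,a)$ on a cube $I$.

Either action 1 is optimal throughout $I$, or another action is optimal somewhere in $I$. In both cases $|\max_a\bar Q(I,a)-V^*(s)|\le2\eta$ on $I$.

Let $\hat BV(I,a)$ be the mean of $r+\gamma V(s')$ over the samples in $I$ with action $a$. By the Chernoff and Hoeffding bounds, with probability at least $2/3$ every $\hat BV^*(I,a)$ is within $\eta$ of $\bar Q(I,a)$.

Let $\hat V$ be the fixed point of the contraction $V\mapsto\max_a\hat BV$, which a linear program computes. This map moves $V^*$ by at most $3\eta$, so $\|\hat V-V^*\|\le3H\eta$. For $a\ge2$, the estimated gap $\hat V-\hat B\hat V(\cdot,a)$ is then within $6H\eta$ of $V^*-Q^*(\cdot,a)$.

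Play an action $a\ge2$ with estimated gap at most $6H\eta$ if there is one. Otherwise no action $a\ge2$ is optimal, so play action 1. The true gap is always at most $12H\eta$, so the loss is at most $12H^2\eta=\epsilon$. □

**Theorem 4.2.** *The value problem can be solved in time polynomial in $1/\epsilon$ with $O(\epsilon^{-2-d^*}\ln^{1/j^*}(1/\epsilon))$ samples, over $\mathcal M_{\rm cl}$ for every $\gamma$, and over $\mathcal M$ for $\gamma\le1/(201A)$.*

*Proof.* Start from $V=0$ and $\Delta=H$. Given a smooth $V$ with $\|V-V^*\|\le\Delta$, set $\eta=(1-\gamma)\Delta/(200A)$ and $\tau=4\eta$. Take $Q=BV$ in the first case and $Q=Q^*$ in the second. In both, (3) and (4) apply with $\zeta=\eta$, and $\|W-V^*\|\le\gamma\Delta$.

Using fresh samples, test every level in $\eta\mathbb Z\cap[0,H]$ on every $I\in\mathcal P_V$. Some level is within $2\eta$ of $W$ throughout $I$, and it is tight. Levels above $\sup_IW+(96A+1)\eta$ are slack. If no test errs, the largest level labeled tight defines a step function $\hat W$ within $100A\eta$ of $W$.

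Replace $V$ by

$$s\mapsto\inf_{s'}\{\hat W(s')+L_V\|s-s'\|^{\beta_V}\}.$$

This function is smooth and takes values in $[0,H]$. Since $W$ is smooth, it is still within $100A\eta$ of $W$. So we may replace $\Delta$ by $(1+\gamma)\Delta/2$. Stop when $\Delta\le\epsilon$.

There are polynomially many tests, so $J=O(\ln(1/\epsilon))$ suffices. By (S1) and (2), a round costs $O(\eta^{-2}\epsilon^{-d^*}\ln^{1/j^*}(1/\epsilon))$ samples. These bounds sum geometrically. □

For general $\gamma$ and MDPs in $\mathcal M$, the backup of an iterate need not be smooth, and this iteration is no longer justified. Testing all candidate value functions at once would require $J$ of order $N_V$, which would change the exponent. We instead let a few tests fail for each candidate and compress the list of survivors.

For $v,w\in[0,H]^N$ and $0<\theta<1/2$, define

$$\mathrm{top}(v,w)=\{i:\ v_i-w_i\ge\gamma\|v-w\|+\theta\}.$$

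The next proof adapts the halving argument of Alon et al. (2021) for partial concept classes.

**Lemma 4.3.** *Let $\mathcal G\subset[0,H]^N$ be finite, with $|\mathrm{top}(v,w)|\le b$ for all $v,w\in\mathcal G$. Then $\mathcal G$ can be covered by $\exp(Cb\ln^2(N+1)\ln(1/\theta))$ subsets of diameter at most $2H\theta$.*

*Proof.* Let $\kappa=(1-\gamma)/4$. Consider a subfamily of diameter at most $\Delta$, where $\Delta\ge2H\theta$. Each coordinate lies in an interval of length $\Delta$. Call a value *high* if it is in the top $\kappa\Delta$ of that interval, and *low* if it is in the bottom $\kappa\Delta$.

If $v_i$ is high and $w_i$ is low, then $v_i-w_i\ge(1-2\kappa)\Delta\ge\gamma\Delta+\theta$, so $i\in\mathrm{top}(v,w)$. Call a set of coordinates *shattered* if every high/low pattern occurs on it. Shattered sets have size at most $b$, so their number $S$ is at most $(N+1)^b$.

For a coordinate $i$, consider the members that are high at $i$ and those that are low at $i$. Neither group shatters a set containing $i$. If both shatter $T$, the family shatters both $T$ and $T\cup\{i\}$. So one of the groups, call it $\mathcal G_i$, shatters at most $S/2$ sets.

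Members belonging to no $\mathcal G_i$ form a set of diameter at most $(1-\kappa)\Delta$. Recurse on each nonempty $\mathcal G_i$, keeping the same intervals. A nonempty family shatters the empty set, so the recursion has depth at most $\log_2S$. It yields at most $(N+1)^{\log_2S}$ sets of diameter at most $(1-\kappa)\Delta$.

Apply this reduction $O(\ln(1/\theta))$ times, starting from $\Delta=H$. □

**Theorem 4.4.** *For every $\gamma$, the value problem over $\mathcal M$ can be solved with $\epsilon^{-2-d^*}\exp(O(\sqrt{\ln(1/\epsilon)}))$ samples.*

*Proof.* Set

$$R=\left\lceil2\sqrt{d_V\ln(1/\epsilon)}\right\rceil,\quad\eta=\frac{\epsilon}{2(150AH)^R},\quad G=C\ln^3(1/\epsilon),\quad J'=Ge^R.$$

By (S1), $\ln N_V\le d_V\ln(1/\epsilon)+O(R)<R^2$.

We maintain a list $\mathcal F$ of step functions on $\mathcal P_V$ that contains some $u$ with $\|u-V^*\|\le\delta$. Initially $\mathcal F$ consists of all step functions with values in $\eta\mathbb Z\cap[0,H]$. Then $\delta=2\eta$ and $\ln|\mathcal F|\le GN_V$.

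In each of $R$ rounds, put $\tau=3\delta$, $\theta=74A\delta$ and $b=\lfloor\ln|\mathcal F|/J'\rfloor$, and proceed as follows.

1. With fresh samples and $J=J'+\ln(10RN_V)$, test $(I,v_I,v)$ for all $v\in\mathcal F$ and $I\in\mathcal P_V$.
2. Let $\mathcal H$ contain the candidates with at most $b$ cubes labeled slack.
3. Let $\mathcal G$ contain those $w\in\mathcal H$ with $|\mathrm{top}(v,w)|\le2b$ for every $v\in\mathcal H$.
4. Cover $\mathcal G$ by Lemma 4.3, and keep one member of each subset as the new list $\mathcal F'$.

For a fixed $v$, tests on different cubes are independent. The probability that more than $b$ of its tight or slack cubes are mislabeled is therefore at most

$$(N_Ve^{-J})^{b+1}\le\frac1{10R|\mathcal F|}.$$

With probability at least $9/10$, this happens for no candidate in any round. Assume so.

Apply (3) and (4) with $Q=Q^*$ and $\zeta=\gamma\|v-V^*\|$. Every cube is tight for $u$, so $u\in\mathcal H$. If $I\in\mathrm{top}(v,u)$, then

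$$v_I-\sup_IV^*-\gamma\|v-V^*\|\ge\theta-2\delta\ge24A\tau,$$

so $I$ is slack for $v$. A member of $\mathcal H$ has at most $2b$ slack cubes. Hence $u\in\mathcal G$.

It follows that $\mathcal F'$ has a member within $\delta+2H\theta\le150AH\delta$ of $V^*$, and we take this last quantity as the next $\delta$. Moreover,

$$\ln|\mathcal F'|\le Gb\le e^{-R}\ln|\mathcal F|.$$

In round $R$ we have $b\le N_Ve^{-R^2}<1$. So one function remains, and it is within $\epsilon$ of $V^*$.

Both $J$ and $\epsilon/\eta$ are $\exp(O(\sqrt{\ln(1/\epsilon)}))$. The sample bound follows from (S1), (2) and Lemma 3.1. □

## 5 Lower bounds

In all our hard instances, rewards are Bernoulli and every transition leads to the origin. Each backup is then the mean reward plus a constant. If the mean reward is admissible, the MDP belongs to $\mathcal M_{\rm cl}$ for every $\gamma$.

The usual construction places independent perturbations in separate cubes and lets them vanish on the boundaries. Here the boundaries would reveal $V^*$. We need random functions that stay uncertain everywhere and still have a prescribed maximum.

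### Hiding a maximum

We identify an array on the nodes of a dyadic grid with its multilinear interpolant.

**Lemma 5.1.** *For every $K$ there is a constant $C_K$, independent of the grid, with the following property. For each array $t$ with entries in $[-1,1]$, there are independent latent variables, boundedly many per node, and random arrays $x,x'$ bounded by $C_K$, such that:*

1. *$\max(x,x')=t$ everywhere on $\mathcal S$.*
2. *The differences $x_u-t_u$ and $x'_u-t_u$ are fixed functions of the latents within $C_K$ steps of $u$. Each latent has a fixed range of size at most $C_K$. Its probabilities are polynomials of degree at most $C_K$ in the entries of $t$ within $C_K$ steps.*
3. *Each node $v$ has a set of "near" latents, within $C_K$ steps, that includes all those whose law depends on $t_v$. Given the other latents, the moments of $x$ up to order $K$ do not depend on $t_v$. The same holds for $x'$.*

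*Proof.* By rescaling, it suffices to treat $\|t\|\le\delta$ for a small constant $\delta$.

Toss a fair coin for each grid cube. Let $M_u=0$ if some cube with corner $u$ shows heads, and let $M_u=1$ otherwise. Set $x=t-MY$ entrywise, where $Y\ge0$ is independent of the coins. Define $x'$ likewise, using tails and an independent copy of $Y$. Both arrays are at most $t$, and on each cube one of them equals $t$ at every corner. This proves property 1.

Let $Y=\sum_bY^b$, with one independent summand per node $b$. The array $Y^b$ has entries in $\{0,\dots,K\}$ within $K$ steps of $b$, and is zero elsewhere. The latents are the coins and the summands. For $t=0$, all entries of all summands are independent and uniform. For other $t$, we will arrange that

$$E_t[Y^\alpha]=\frac{E_0[(MY+t)^\alpha]}{E[M^\alpha]}\qquad\text{for all multi-indices }|\alpha|\le K.\tag{5}$$

The denominator is at least $2^{-2^DK}$. By (5), $MY$ under $t$ has the same moments up to order $K$ as $MY+t$ under 0. So these moments of $x$ do not depend on $t$.

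Let $\kappa_\alpha(t)$ be the formal cumulants of the right side of (5). Each is a polynomial, of bounded degree and with bounded coefficients, in the entries of $t$ on the support of $\alpha$. The right side of (5) factorizes over node sets at distance at least 2. Hence $\kappa_\alpha(t)=0$ unless the support of $\alpha$ is connected by steps of length 1.

Assign each connected $\alpha$ to one node $b$ of its support. The whole support lies within $K$ steps of $b$. Change the $\alpha$-cumulant of $Y^b$ by $\kappa_\alpha(t)-\kappa_\alpha(0)=O(\delta)$, and keep its unassigned cumulants of order at most $K$ unchanged. Cumulants add over independent summands, so this gives (5).

These changes can be realized by probability laws. Moments are polynomials in cumulants, so the required moments of $Y^b$ change by $O(\delta)$. Monomials of degree at most $K$, including the constant, are linearly independent on a product of copies of $\{0,\dots,K\}$. The linear map from weights to moments therefore has a right inverse.

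Apply this inverse to the change in moments, and add the result to the uniform weights. Only boundedly many block shapes occur, so for small $\delta$ all weights stay positive. They are polynomials in nearby entries of $t$. This proves property 2.

For property 3, call a coin near if its cube has corner $v$, and call a summand near if $b$ is within $K+1$ steps of $v$. Split into near and far parts as $M=M^nM^f$ and $Y=Y^n+Y^f$. We have $M^f_v=1$, and $M^n=1$ wherever $Y^f$ can be nonzero. With $e_v$ the unit array at $v$,

$$x=(t-t_ve_v)-M^f(X+Y^f),\qquad X=M^nY^n-t_ve_v.$$

The arrays $M^f$, $Y^f$ and $X$ are independent, and only the law of $X$ can depend on $t_v$.

By (5), the moments of $M^f(X+Y^f)$ up to order $K$ do not depend on $t_v$. Dividing by $E[(M^f)^\alpha]>0$ shows the same for $X+Y^f$. Subtracting cumulants shows it for $X$. Given the far latents, $x$ is a fixed affine function of $X$, which proves property 3. The argument for $x'$ is identical. □

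### The hard distribution

Suppose for now that $j^*\ge2$. Minimality of $j^*$ gives $d_{j^*}>d^*>d_V$. The learner receives a Poisson batch of mean $2n$, where we now write

$$n=\epsilon^{-2}m,\qquad m=c_0\epsilon^{-d^*}\ln^{1/j^*}(1/\epsilon).$$

The constant $c_0\le1$ is chosen last.

For $2\le j\le j^*$, take nested dyadic grids with spacing $h_j$ and $N_j\asymp\epsilon^{-d_j}$ cubes, where $N_2\ge\dots\ge N_{j^*}$. Again put $m_j=m^j/(N_2\cdots N_j)$. With $c_1=\frac12\min(1,d_{j^*}-d^*)$,

$$m_{j-1}/N_j\le m/N_j=o(\epsilon^{c_1})\qquad(2\le j\le j^*).\tag{6}$$

Start from a bounded array $w_{j^*}$. For $j=j^*,\dots,2$, apply Lemma 5.1 on grid $j$, rescaled to the bound on its input, to write

$$w_j=\max(w_{j-1},q_j).$$

This is possible because an interpolant on one grid is also an interpolant on any finer dyadic grid. Finally set $q_1=w_1$. Action $a\le j^*$ has mean reward $\frac12+\epsilon q_a$, and the other actions have reward 0. The largest mean reward is exactly $\frac12+\epsilon w_{j^*}$.

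We generate each latent from its own independent uniform *seed*, located at its node.

### Information across scales

We will show that each split multiplies the information about its input by $O(m/N_j)$. This requires tracking both how much the law of the data varies and how nearly polynomial that variation is.

Write $\simeq$ for equality of signed measures up to a negligible error in total variation, in the following sense. Let $p=2A(2+d_2)$. Every error introduced below is $O(\epsilon^p)$. It then passes through at most $A$ nested products, each with $O(\epsilon^{-2-d_2})$ factors. All accumulated errors are thus $O(\epsilon^{p/2})$, which is negligible compared with $\epsilon^{d_V}$ and with every $m_j/N_j$.

**Definition 5.2.** A family of laws $P_z$, with $z$ in a box, is *$(\rho,K)$-flat* if the following hold uniformly.

- **(F1)** For all $z,z'$ we have $P_{z'}\simeq(1+\xi)P_z$, where $\int\xi^2dP_z\le\rho^2$ and $|\xi|\le\epsilon^c$ for some constant $c>0$.
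- **(F2)** Up to a negligible error, $P_z$ is a polynomial in $z$ of total degree at most $K$, with signed measures as coefficients.

We may take $\xi$ to have mean zero, since its mean is negligible.

**Lemma 5.3.**

1. *Flatness is preserved by taking marginals, and by mixing with weights that do not depend on $z$. In a mixture, $\rho^2$ is replaced by its mean.*
2. *Suppose $z$ consists of $g=O(1)$ blocks of bounded dimension. If a family is $(\rho,K)$-flat in each block for all values of the others, it is $(C\rho,gK)$-flat.*
3. *Suppose each of $N$ families is $(\rho,K)$-flat in its own scalar parameter, and $N\rho^2\le\epsilon^{c_1}$. Then their product is $(C\rho\sqrt N,\lceil2p/c_1\rceil K)$-flat.*

*Proof.* For part 1, take the conditional expectation of $\xi$ given the retained data, and take the marginal or average of the polynomials.

For part 2, change one block at a time and multiply the factors $1+\xi$. Each factor lies in $[1/2,2]$, so (F1) follows. For (F2), let $\Pi_i$ interpolate in block $i$ by polynomials of total degree $K$, at a fixed set of interpolation points. This operator has bounded norm and fixes such polynomials, so $\Pi_iP\simeq P$. Telescoping gives $\Pi_1\cdots\Pi_gP\simeq P$.

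For part 3, first fix $z,z'$ and let $\Lambda=\prod_i(1+\xi_i)$, with centered $\xi_i$ from (F1). Then

$$E(\Lambda-1)^2\le e^{N\rho^2}-1\le2N\rho^2.$$

The summands of $\ln\Lambda$ are independent and $O(\epsilon^c)$. Their total mean and variance are $O(\epsilon^{c_1})$. By Bernstein's inequality, $|\Lambda-1|\le\epsilon^{c'}$ for some $c'>0$, outside an event whose probability is smaller than every power of $\epsilon$. Setting $\Lambda-1$ to zero on this event makes a negligible change, by Cauchy–Schwarz. This proves (F1).

Next, interpolate each factor at $K+1$ parameter values and apply (F1) at those values. Up to a negligible error, factor $i$ becomes a fixed law times $1+\xi_i(z_i)$. Here $\xi_i$ is centered, has $L^2$ norm $O(\rho)$, and is a polynomial of degree at most $K$ in $z_i$.

The terms in the expansion of $\prod_i(1+\xi_i)$ are orthogonal. Those with more than $k=\lceil2p/c_1\rceil$ factors have total squared norm at most $\sum_{l>k}(CN\rho^2)^l=O(\epsilon^{2p})$. Dropping them proves (F2). □

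**Lemma 5.4.** *The moment orders in the splits can be chosen so that, for each $2\le j\le j^*$, there are constants $K_j,r_j$ and a coloring of grid $j$ with boundedly many colors for which the following hold. Consider the samples of actions $1,\dots,j$ generated from the input $w_j=t$.*

*(a) Let $t$ vary only on a set $\Gamma$ of nodes of one color. There is a set of seeds, all within $r_jh_j$ of $\Gamma$, such that once the other seeds are fixed, the law of the samples is a fixed law times a product $\bigotimes_{v\in\Gamma}F_v(t_v)$. Each factor is $(C\sqrt{m_j/N_j},K_j)$-flat.*

*(b) Let $j<j^*$. Let $t$ depend affinely on boundedly many parameters, and vary only in a box $U$ of side $O(h_{j+1})$. Once the seeds farther than $r_jh_j$ from $U$ are fixed, the law of the samples is $(C\sqrt{m_j/N_{j+1}},K_j)$-flat.*

*The constants $K_j,r_j$ do not depend on the bound on $t$, the number of parameters, or the constants implicit in the grid sizes and the side of $U$.*

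*Proof.* *One action.* Suppose a single action has mean reward $\frac12+\epsilon q$, where $q$ is bounded and varies affinely inside a box of side $O(h_j)$. Condition on the sample locations, and let $N$ be the number of samples in the box. Each reward is $(C\epsilon,1)$-flat in the value of $q$ at its location.

We have $E[N]\epsilon^2=O(m/N_j)$. By (6) and the Poisson tail bound, the hypothesis of Lemma 5.3(3) fails with negligible probability. Parts 3 and 1 of that lemma show that the samples are $(C\sqrt{m/N_j},K_1)$-flat, with $K_1=\lceil2p/c_1\rceil$. This includes statement (b) at level 1, where there are no seeds and we put $r_1=0$ and $h_1=h_2$.

*Statement (a).* Assume (b) at level $j-1$, and use moment order $K=\max(K_1,K_{j-1})$ in split $j$. The value $t_v$ and the near latents of $v$ affect $(w_{j-1},q_j)$ only in a box $U_v$ of side $O(h_j)$.

For each $v\in\Gamma$, leave free the seeds of its near latents and the lower-level seeds within $r_{j-1}h_{j-1}$ of $U_v$. Fix all other seeds. Every mean reward depends only on seeds and inputs within distance $O(h_j)$.

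Color the nodes periodically, with a large enough constant period. The regions influenced by different $v\in\Gamma$ are then disjoint, and the mean rewards elsewhere are fixed. This gives the product form and determines $r_j$.

In the region of $v$, let $P_x$ be the law of the samples of actions below $j$ when $w_{j-1}=x$. Let $R_{x'}$ be the law of the samples of action $j$ when $q_j=x'$. Then

$$F_v(t_v)=\int P_x\otimes R_{x'}\,d\mu_{t_v}(x,x'),$$

where $\mu_{t_v}$ is the conditional law from Lemma 5.1. Only boundedly many entries of $x$ and $x'$ vary. So $P$ is $(\rho_1,K)$-flat and $R$ is $(\rho_2,K)$-flat, with

$$\rho_1^2=Cm_{j-1}/N_j,\qquad\rho_2^2=Cm/N_j.$$

The law $\mu_{t_v}$ has boundedly many atoms. Their locations are affine in $t_v$ and their weights are polynomial in $t_v$. Substituting the polynomials for $P$ and $R$ proves (F2) for $F_v$, with a degree bounded in terms of $K$.

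For (F1), let $\nu=\mu_{t'_v}-\mu_{t_v}$, and fix members $P_\circ,R_\circ$ of the two families. The measure $\nu$ annihilates polynomials of degree at most $K$ in $x$ alone, and in $x'$ alone. Hence $\int P_x\,d\nu\simeq0$ and $\int R_{x'}\,d\nu\simeq0$. Therefore

$$F_v(t'_v)-F_v(t_v)\simeq\int(P_x-P_\circ)\otimes(R_{x'}-R_\circ)\,d\nu.$$

Up to negligible errors, the right side has a density with respect to $P_\circ\otimes R_\circ$ whose $L^2$ norm is at most $2\rho_1\rho_2$ and whose supremum is $O(\epsilon^c)$. In the same sense, $F_v(t_v)$ has a density between $1/2$ and 2. Dividing these densities gives (F1) with

$$\rho^2=C\rho_1^2\rho_2^2=Cm_j/N_j.$$

*Statement (b).* The box $U$ contains $O(N_j/N_{j+1})$ nodes. Give each color its own copy of the parameters. By (a), (6) and parts 3 and 1 of Lemma 5.3, the family is flat in each copy, with $\rho^2=Cm_j/N_{j+1}$. Apply part 2 and set the copies equal.

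The resulting degree depends only on $K$, $p/c_1$, $D$ and the number of colors. This gives the stated independence. □

The last assertion of the lemma makes the construction non-circular. We first choose the moment orders, from level 2 upward. They determine the bounds on the arrays, from level $j^*$ downward. We then take the constants in $N_j\asymp\epsilon^{-d_j}$ small enough that, by (S2), each action has its required smoothness. Action 1 uses grid 2, which is allowed because $d_1\ge d_2$.

We can now prove the main lower bound.

**Theorem 5.5.** *For every $\gamma$, the value problem over $\mathcal M_{\rm cl}$ requires $\Omega(\epsilon^{-2-d^*}\ln^{1/j^*}(1/\epsilon))$ samples.*

*Proof.* Let $j^*\ge2$. Choose $\Omega(\epsilon^{-d_V})$ tent functions of height 3 and radius $C\epsilon^{d_V/D}$, centered at nodes of grid $j^*$. Space them so that their interpolants $t^i$ have disjoint supports that avoid the origin. By (S2), every MDP generated from $t^i$ lies in $\mathcal M_{\rm cl}$. Its optimal value function is $H/2+\epsilon t^i$.

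Let $P_i$ be the law of the data generated from $t^i$, and let $P_0$ be the law generated from the zero array. Let $E_i$ be the event that the estimate is within $\epsilon$ of $H/2+\epsilon t^i$. These events are disjoint, and a successful learner has $P_i(E_i)\ge1/3$.

Move from 0 to $t^i$ one color at a time. Each step changes $O(N_{j^*}\epsilon^{d_V})$ nodes. Apply Lemma 5.4(a), multiply the factors from (F1), and average over the fixed seeds. Consecutive laws $P,P'$ then satisfy $P'\simeq\Lambda P$, where

$$E_P\Lambda^2\le\exp(Cm_{j^*}\epsilon^{d_V})\le\epsilon^{-Cc_0}.\tag{7}$$

Here we used (1), which gives $m_{j^*}\asymp c_0^{j^*}\epsilon^{-d_V}\ln(1/\epsilon)$. The constant $C$ does not depend on $c_0$.

By Cauchy–Schwarz,

$$P'(E_i)\le\sqrt{\epsilon^{-Cc_0}P(E_i)}+O(\epsilon^{p/2}).$$

There are boundedly many colors. For small enough $c_0$, iterating this inequality gives $P_0(E_i)\ge\epsilon^{d_V/2}$. Summing over $i$ contradicts disjointness.

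If $j^*=1$, give action 1 the mean reward $\frac12+\epsilon t^i$, using the tents themselves, and give the other actions reward 0. This is admissible because $d_1\ge d_V$. The likelihood ratio against $t=0$ has second moment at most $\exp(Cn\epsilon^{2+d_V})$. So (7) holds in a single step, and the same contradiction follows. □

**Theorem 5.6.** *For every $\gamma$, the policy problem over $\mathcal M_{\rm cl}$ requires $\Omega(\epsilon^{-2-\max(d_V,d_2)}\ln(1/\epsilon))$ samples. If $d_2\ge d_V$, this holds even when $V^*$ is a known constant.*

*Proof.* Let $d=\max(d_V,d_2)$. Take $\Omega(\epsilon^{-d})$ disjoint tents $f_i$ of height $6\epsilon$ and radius $C\epsilon^{d/D}$. In instance $i$, the mean rewards $g_1,g_2$ of the first two actions satisfy $g_1-g_2=f_i-3\epsilon$. If $d_2\ge d_V$, determine them by $\max(g_1,g_2)=1/2$. Otherwise set $g_2=1/2$. The other actions have reward 0. By (S2), these rewards are admissible.

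An $\epsilon$-optimal policy for instance $i$ plays action 1 with probability at least $2/3$ at center $i$, and at most $1/3$ at every other center. The success events are therefore disjoint.

The likelihood ratio against $f=0$ has second moment at most $\exp(Cn\epsilon^{2+d})$. So under $f=0$, each success event has probability at least $c\exp(-Cn\epsilon^{2+d})$. Summing over the events gives the bound. □

**Corollary 5.7.** *Over $\mathcal M$, for every fixed $\gamma$, the optimal sample exponent is $2+\max(d_V,d_2)$ for policies and $2+d^*$ for values. The second is strictly smaller exactly when $d_2>d_V$.*

*Proof.* Combine Theorems 4.1, 4.4, 5.5 and 5.6. If $d_2>d_V$, every average in (1) is below $d_2$. Otherwise $d^*=d_V$. □

Suppose all the functions are Lipschitz and the actions share a constant $L_Q\ge L_V$. Then the policy problem is governed by $L_Q$, as in the NP-ALP bounds. The value problem is governed by the geometric mean $L_V^{1/A}L_Q^{1-1/A}$.

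We have not optimized the dependence of the constants on $H$ or $A$. We leave open whether the subpolynomial factor in Theorem 4.4 can be removed, and whether that theorem can be achieved in polynomial time.

## 6 Related Work

The closest work is that of Pazis and Parr (2011; 2013). They introduced NP-ALP and obtained policy loss of order $(\ln n/n)^{1/(2+D)}$, plus a term for smoothness lost under backups. For Lipschitz models, Shah and Xie (2018) proved a lower bound with sample exponent $D+2$, and Zhao and Lai (2023) attained it with nearest neighbors. Haußmann, Çelikok and Kandemir (2026) obtain matching exponents for fitted Q-iteration with continuous actions. These analyses do not separate the smoothness of $V^*$ from that of the individual actions. When all effective dimensions equal $D$, both of our exponents reduce to $D+2$.

The product of Bellman residuals over actions comes from TensorPlan (Weisz et al. 2021). That algorithm assumes a linear $V^*$ and a simulator that can revisit states. Our samples almost surely never repeat a state, and our test combines residuals measured at different spatial scales.

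Kong, Valiant and Brunskill (2020) showed that the optimal value can be easier to learn than a good policy in linear contextual bandits. Whitehouse et al. (2025) study inference for the optimal value of a treatment policy. Their targets are scalar averages, while ours is the whole value function of an MDP in max-norm.

Kennedy et al. (2024) study a smooth *difference* of two rough regression functions, which is the nearest statistical analogue of our smooth maximum. Their lower bound removes the sampling mass between perturbations. Lemma 5.1 lets us keep the design uniform. Lower bounds by moment matching are due to Lepski, Nemirovski and Spokoiny (1999), and were developed further by Cai and Low (2011). Our construction matches moments of dependent continuous functions under an exact constraint on their maximum, and composes these matchings across scales.
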